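# The Age Gain of Clique Coding in Erasure Networks: Independent versus Dependent Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by what factor XOR coding of overheard packets can reduce the age of information (AoI) below that of time sharing in an $M$-user broadcast erasure channel with feedback. Users have equal weights and erasure probabilities, fresh packets arrive in every slot, and there are no rate constraints. Suppose that users cache uncoded packets and that any clique of the side information graph may be scheduled. For independent erasures, we find the optimal AoI to first order as $M\to\infty$, uniformly in the erasure probability. The largest gain is $(1+o(1))\ln M/\ln\ln M$. For dependent erasures, the largest gain is polynomial: for large $M$ it lies between $M^{1/25}$ and $(3+o(1))\sqrt M$. Finally, caching coded packets attains a gain of order at least $\ln M$ under independent erasures. These gains are attained with erasure probabilities that tend to one.

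## I. Introduction

In real-time monitoring and control, one transmitter often has to keep many receivers up to date over a lossy medium. The usual measure of success is the *Age of Information* (AoI) [1], the time elapsed since the freshest delivered packet was generated. If $M$ users each receive a slot with probability $p$ and are served one at a time, the best average AoI is about $M/(2p)$; see [2].

With feedback, the transmitter can also combine packets that were overheard by unintended users. The effect on rate is known for symmetric independent erasures: the sum capacity exceeds the time-sharing rate by a factor of up to about $M/\ln M$ [3], [4]. Much less is known about age. Two users are treated in [5], [6]. For $M$ users, Chen, Liu, Wang and Saeedi Bidokhti [7] schedule coding actions that correspond to cliques of a side information graph. They distinguish time sharing, uncoded caching and coded caching, and they allow erasures to be dependent across users. Their simulations, with up to nine users, show a small benefit that grows with $M$. Their rate-based lower bound leaves room for a gain of order $M/\ln M$.

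In this work we ask how large the gain in age can be, and whether independent erasures are the most favorable case. Our contributions, for symmetric networks with a fresh packet in every slot and no rate constraints, are the following.

(i) Under independent erasures and uncoded caching, the optimal AoI is
$$(1+o(1))\,\frac M2\Big(1+\frac{\ln\ln M}{p\ln M}\Big),$$
uniformly in $p$ (Theorems 1 and 4). The largest gain is therefore $(1+o(1))\ln M/\ln\ln M$.

(ii) For $p\le M^{-1/24}$, there is an explicit channel with dependent erasures on which the same class of policies gains $M^{\gamma+o(1)}$, where $\gamma\approx0.0404$ (Theorem 2). No channel lets this class gain more than $(3+o(1))\sqrt M$ (Theorem 5). Rate and age can rank two channels in opposite orders, both by polynomial factors (Corollary 2).

(iii) Under independent erasures with $p\le1/\ln M$, coded caching gains $\Omega(\ln M)$ (Theorem 3). It thus beats every policy with uncoded caching by an unbounded factor.

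Several ingredients come from earlier work. Clique covers of random graphs go back to Bollobás [8]. Balancing the density of a random graph against its clique cover, which produces the factor $\ln M/\ln\ln M$, is an idea of Pudlák, Rödl and Sgall [9]; see also [10]. Logarithmic limits on coding gain are known when the side information is random and fixed in advance [11], [12]. They do not apply directly here, because the encoder shapes the side information adaptively and every coded transmission creates more of it. Theorem 4 has to control this effect.

The geometry behind (ii) is that of the Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov [13, Section 2.2]. Such graphs were used in [14] to design cache placements. In our setting each user has a single packet and the channel places it at random. The usefulness of overheard coded packets, on which (iii) relies, was pointed out for rate in [3].

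### A. Notation

We write $[n]=\{1,\dots,n\}$, $H(\cdot)$ for binary entropy in bits, and $\operatorname{dist}(\cdot,\cdot)$ for Hamming distance. Asymptotic notation refers to $M\to\infty$ and is uniform in $p$. An event holds *with high probability* (w.h.p.) if its probability is $1-o(1)$. Throughout,
$$\ell=\frac{\ln M}{\ln\ln M},\qquad T_0=M\Big(1+\frac1{p\ell}\Big).$$

## II. System Model

We use the symmetric case of the model in [7]. At the beginning of every slot, a new packet is generated for each of $M$ users. The encoder broadcasts one packet per slot. The sets of receiving users are i.i.d. over slots, and each user receives with probability $p=1-\epsilon\in(0,1)$. Erasures are called *independent* if they are also independent across users. The encoder learns the receiving set after each slot. Its decisions may be randomized and may depend on the whole past.

### A. Caching and Coding Actions

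Packets are combined whole, and caches are unlimited. There are three nested classes of policies.

- *Time sharing.* Every transmission is uncoded.
- *Uncoded caching.* The encoder picks a set $\mathcal D$ of users and one packet intended for each, such that every member of $\mathcal D$ holds the chosen packets of all other members. It sends the XOR of these packets. Any receiver, in $\mathcal D$ or not, that lacks exactly one constituent decodes and caches it. The other receivers discard the transmission.
- *Coded caching.* The encoder may send any XOR of packets. Users keep everything they receive and decode by linear algebra.

The set $\mathcal D$ is a clique of the side information graph. The max-weight policy of [7] uses maximal cliques. We admit all cliques, so that in particular a packet may be repeated uncoded. Our policies use this freedom, and our lower bounds hold with it.

### B. Age and Coding Gain

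The AoI of user $i$ in slot $k$ is $h_i(k)=k-v$. Here $v$ is the generation slot of the freshest packet intended for $i$ that it decoded before slot $k$, and $v=0$ if there is none. The average AoI of a policy is
$$J=\limsup_{K\to\infty}\frac1{MK}\sum_{k=1}^K\sum_{i=1}^M\mathbb E[h_i(k)].$$
Let $J_{\rm ts}\ge J_{\rm unc}\ge J_{\rm cod}$ be the infima over the three classes. The *gain* of uncoded caching is $\Gamma=J_{\rm ts}/J_{\rm unc}$.

Fix a window of $t$ consecutive slots. A packet is *fresh* if it is generated in the window. A user is *served* if it decodes one of its own fresh packets within the window. Let $N_t$ be the number of served users.

**Lemma 1.**

(a) *Let $0\le\eta<1$. If $\mathbb E[N_t]\le M(\eta+t/T)$ for every window of length $t\le T$, then $J\ge(1-\eta)^2T/2$.*

(b) *Suppose that time is divided into frames of $F$ slots, and each user has a window of at most $d$ slots at a fixed position in every frame. If the user is served in each such window with probability at least $\sigma$ given the past, then $J\le d+F(1/\sigma-1/2)$.*

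(c) *On every channel, $M/(2p)\le J_{\rm ts}\le(M+1)/(2p)$.*

*Proof.* These are standard computations; see Appendix A. ∎

## III. Scheduling Coding Actions

Each policy below has a fixed frame length and idles in any slots that it does not need.

### A. Independent Erasures and Uncoded Caching

The first policy spends a few slots creating sparse side information. It then sends cliques, regrouping the users as they are served.

**Definition 1.** Fix $\delta\in(0,1/10)$ and let $s=\lfloor(1-\delta)\ell\rfloor$. Split the users as evenly as possible into $b=\lceil1/\delta\rceil$ batches. The batches take turns, and each turn lasts $d=\lceil(1+3\delta)T_0/b\rceil$ slots. A turn runs the following procedure, cut off if time runs out.

1. Take one fresh packet for each user in the batch and send it $\lceil1/(p\ln M)\rceil$ times. Declare all these users pending.
2. Perform $L=\lceil\ln(1/\delta)/\delta\rceil$ rounds. In each round, greedily remove cliques of size $s$ from the pending users, and treat those left over as singletons. Send the XOR of each part $\lceil\delta/p\rceil$ times. A user remains pending if it misses all copies for its part.

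**Theorem 1.** *Under independent erasures, $J_{\rm unc}\le(1+o(1))\,T_0/2$.*

*Proof.* See Appendix B. ∎

### B. Dependent Erasures and Uncoded Caching

Let $\beta\in(1/4,1/2)$ and $a$ be defined by
$$a=1-H(\beta)=\tfrac12\big(1-H(2\beta)\big),\qquad\text{and put}\qquad\gamma=\frac a{3/2+a}.\tag{1}$$
The first expression for $a$ decreases to zero on this interval and the second increases from zero, so the solution exists and is unique. At $\beta=0.353$ they equal $0.06328\ldots$ and $0.06308\ldots$, and $a$ lies between these values. Hence $1/25<\gamma<1/24$.

**Definition 2 (Hamming-ball channel).** Let
$$n=\Big\lceil\frac{\log_2M}{3/2+a}+(\log_2M)^{2/3}\Big\rceil .$$
Give each user $i$ a signature $u_i\in\{0,1\}^n$, using all signatures as evenly as possible. Let $z$ be the fraction of $\{0,1\}^n$ in a ball of radius $\beta n$, and suppose $p\le z$. Each slot is *on* with probability $p/z$ and has an independent uniform state $S\in\{0,1\}^n$. User $i$ receives exactly when the slot is on and $\operatorname{dist}(u_i,S)\le\beta n$.

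One may think of $S$ as a random beam that reaches the users aligned with it. For large $M$ every signature is used, so feedback reveals whether a slot was on. It also reveals the state of an on-slot, which is the coordinatewise majority of the distinct receiving signatures.

**Definition 3.** Each frame has two stages.

1. Take one fresh packet for each user $i$ and send it $\lceil z/p\rceil$ times. If one of these slots is on, let $S_i$ be the state of the first such slot. Give $i$ the *label* $u_i+S_i\in\{0,1,2\}^n$, with addition over the integers.
2. Call a label *typical* if its number of ones lies in $[n/2,\,n/2+\sqrt n]$. Two users $i,j$ with the same label *conflict* if $\operatorname{dist}(u_i,S_j)>\beta n$ or $\operatorname{dist}(u_j,S_i)>\beta n$. For each typical label, XOR the packets of the users that have this label and no conflict. Send the result $\lceil1/p\rceil$ times.

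A signature is usually at distance about $n/2$ from a state, so few users overhear any given packet. Within a label the distance is usually about $n/4$, so users that share a label overhear one another.

**Theorem 2.** *For all large $M$ and every $p\le M^{-1/24}$, the Hamming-ball channel is well defined. On it, both $J_{\rm unc}$ and $J_{\rm cod}$ equal $M^{1-\gamma+o(1)}/p$.*

*Proof.* See Appendix C. ∎

### C. Independent Erasures and Coded Caching

With uncoded caching, two groups can merge only if every member holds every packet of the other group. With coded caching, it is enough to overhear the XOR of the other group once.

**Definition 4.** Let $L$ be the largest integer with $2^{L+2}\le\log_2M$, and let $z_j=M^{-1/2^{j+3}}$. In each frame, take one fresh packet per user and start from singleton groups. Write $x_{\mathcal A}$ for the XOR of the packets of group $\mathcal A$. For $j=0,\dots,L-1$, do the following.

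1. Send each $x_{\mathcal A}$ exactly $\lceil2z_j/p\rceil$ times.
2. Call $\mathcal A$ and $\mathcal B$ *compatible* if, in these slots, all of $\mathcal A$ received $x_{\mathcal B}$ and all of $\mathcal B$ received $x_{\mathcal A}$. Merge groups along a uniformly chosen maximal matching of compatible pairs. Drop the unmatched groups.

Finally, send each remaining $x_{\mathcal A}$ exactly $\lceil1/p\rceil$ times.

**Theorem 3.** *Under independent erasures, $J_{\rm cod}=O\big(M+M/(p\ln M)\big)$.*

*Proof.* See Appendix D. ∎

## IV. Lower Bounds

The first bound shows that Theorem 1 is tight. The difficulty is that a user outside the scheduled clique can also decode a constituent. One slot may therefore add edges to many prospective cliques at once. We show that this cannot happen efficiently for a large family of disjoint cliques, even a family chosen in hindsight.

**Theorem 4.** *Under independent erasures, $J_{\rm unc}\ge(1-o(1))\,T_0/2$.*

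*Proof.* See Appendix E. ∎

**Theorem 5.** *On every channel, $J_{\rm unc}\ge\sqrt M/(6p)$.*

*Proof.* See Appendix F. ∎

**Remark 1.** Both bounds remain valid with Bernoulli arrivals and rate constraints as in [7], since these only restrict the encoder.

Lemma 1(c) and Theorems 1–5 now give the gains.

**Corollary 1.**

(a) *Under independent erasures, $\Gamma=(1+o(1))/(p+1/\ell)$. Hence $\sup_p\Gamma=(1+o(1))\ln M/\ln\ln M$.*

(b) *Over all channels with equal erasure probabilities, $M^{\gamma-o(1)}\le\sup\Gamma\le(3+o(1))\sqrt M$.*

(c) *Under independent erasures with $p\le1/\ln M$, we have $J_{\rm ts}/J_{\rm cod}=\Omega(\ln M)$ and $J_{\rm unc}/J_{\rm cod}=\Omega(\ln\ln M)$.*

## V. Discussion

### A. Clique Size and Type of Caching

The simulations in [7] suggest that cliques of size two are nearly enough, and that the two types of caching give similar ages. Neither observation extends to all $M$ and $p$. If cliques have size at most two, then $\mathbb E[N_t]\le2pt$, so $J\ge M/(4p)$ by Lemma 1(a). For independent erasures and $p\le1/\ell$, this exceeds $J_{\rm unc}$ by a factor of order $\ell$. The two types of caching are separated by Corollary 1(c). These separations are asymptotic, and our constructions exhibit them only for very large $M$.

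### B. Age versus Rate

**Corollary 2.** *Let $p=1/M$. With independent erasures, uncoded caching supports equal rates with sum $\Omega(p\sqrt M)$. On the Hamming-ball channel, no policy has sum rate above $pM^{\gamma+o(1)}$. Nevertheless, $J_{\rm unc}$ is smaller on the Hamming-ball channel by a factor $M^{\gamma+o(1)}$.*

*Proof.* See Appendix G. ∎

Independent erasures produce a great variety of overhearing patterns. This helps rate, because packets can wait in long queues for matching partners. Age depends on finding partners among about $M$ recent packets, and a structured set of patterns makes that much easier.

## VI. Conclusion

In symmetric networks with uncoded caching, the largest gain in age is asymptotically $\ln M/\ln\ln M$ for independent erasures and polynomial in $M$ for dependent erasures. Two problems are left open. We locate the polynomial exponent only between $\gamma$ and $1/2$, and we do not prove that the gain $\Omega(\ln M)$ of coded caching is the best possible under independent erasures.

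## Appendix A: Proof of Lemma 1

(a) For $k>t$, we have $h_i(k)\le t$ exactly when $i$ is served in the $t$ slots before $k$. Thus, for $k>T$,
$$\frac1M\sum_i\mathbb E[h_i(k)]=\frac1M\sum_i\sum_{t\ge0}\Pr(h_i(k)>t)\ge\sum_{0\le t\le(1-\eta)T}\Big(1-\eta-\frac tT\Big)\ge\frac{(1-\eta)^2T}2 .$$

(b) Suppose that the latest completed window of user $i$ ended in slot $k-1-u$, where $0\le u<F$. Let $f$ be the number of its windows that have failed since the last success. Then $h_i(k)\le d+u+fF$ and $\mathbb E[f]\le(1-\sigma)/\sigma$. Averaging over $u$ gives the claim.

(c) Time sharing has $\mathbb E[N_t]\le pt$, so (a) gives the lower bound. For the upper bound, visit the users cyclically, sending each its newest packet until one is received. The time $I$ between deliveries to a user has mean $M/p$ and variance $M(1-p)/p^2$. The average age is $\mathbb E[I(I+1)]/(2\mathbb E[I])=(M+1)/(2p)$. ∎

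## Appendix B: Proof of Theorem 1

Consider a batch of $n$ users, and first ignore the cutoff. Put $m=\lceil M/\ln^2M\rceil$ and $z=1/(2\ln M)$.

**Step 1: W.h.p., every $m$ users of the batch contain an $s$-clique.** In stage 1, each user receives each packet independently with probability at least $1-e^{-1/\ln M}\ge z$. The graph of mutual overhearing therefore contains a random graph with independent edges of probability $z^2$.

Fix $m$ users and let $\mu$ be the expected number of $s$-cliques among them in this random graph. Let $\Delta$ be the expected number of ordered pairs of such cliques that share an edge, including identical pairs. Janson's inequality [15, Theorem 2.14] bounds the probability of having no clique by $\exp(-\mu^2/(2\Delta))$.

Two random $s$-subsets share $j$ vertices with probability at most $(s^2/m)^j$. Hence
$$\frac\Delta{\mu^2}\le\sum_{j=2}^s\Big(\frac{s^2z^{-(j-1)}}m\Big)^j .$$
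The logarithm of the summand is convex in $j$, so the largest term is the first or the last. The first is $M^{-2+o(1)}$. The last is at most $M^{-(\delta-o(1))s}$, because $z^{-s}=M^{1-\delta+o(1)}$. The failure probability is thus at most $\exp(-M^{2-o(1)})$. A union bound over at most $2^M$ sets completes the step.

**Step 2: W.h.p., the cutoff is not reached.** Let $r=\lceil\delta/p\rceil\le2/p$ and $\alpha=1-(1-p)^r$. The number $U_j$ of users pending after $j$ rounds is binomial with parameters $n$ and $(1-\alpha)^j$. By Chebyshev's inequality, w.h.p. $U_j\le(1-\alpha)^jn+m$ for all $j<L$. By Step 1, stage 2 then takes at most
$$r\sum_{j<L}\Big(\frac{U_j}s+m\Big)\le\frac{rn}{\alpha s}+2Lrm$$
slots. The inequality $1/(1-e^{-x})\le1+1/x$ gives $r/\alpha\le(1+\delta)/p+1$. Also, $2Lrm=o(M/(p\ell))$.

Stage 1 takes at most $n+n/(p\ln M)$ slots. The total is at most
$$\Big(\frac{1+\delta}{1-\delta}+o(1)\Big)\frac{T_0}b\le d .$$

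**Step 3: The age.** A user remains pending through all rounds with probability at most $e^{-\delta L}\le\delta$. With the cutoff, it is therefore served with probability at least $1-2\delta$ for large $M$. Lemma 1(b) with $F=bd$ gives $J\le(1+O(\delta))T_0/2$. Since $\delta$ is arbitrary, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

By (1) and the entropy estimate for the volume of a ball,
$$z=2^{-(a+o(1))n}=M^{-\gamma+o(1)},\qquad 2^{3n/2}=M^{1-\gamma+o(1)} .$$
For large $M$ we thus have $p\le M^{-1/24}\le z$ and $2^n\le M$. Each signature belongs to at least one and at most $2M/2^n$ users.

**Step 1: Frame length.** Users with the same label and no conflict hold one another's packets, so every action is a clique. There are $\binom nw2^{n-w}$ labels with $w$ ones, and hence at most $2^{3n/2}$ typical labels. We may take
$$F\le\frac{2Mz+2\cdot2^{3n/2}}p=\frac{M^{1-\gamma+o(1)}}p .$$

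**Step 2: Typical labels.** Fix user $i$. It obtains a label with probability at least $1-1/e$. Given this, the number $w=\operatorname{dist}(u_i,S_i)$ of ones in its label is binomial with parameters $n$ and $1/2$. By symmetry and Hoeffding's inequality, the label is typical with probability at least $1/2-e^{-2}>1/3$.

**Step 3: Conflicts.** Condition on a typical label for $i$, and suppose that $j\ne i$ has the same label. Where the label is $0$ or $2$, the four strings $u_i,S_i,u_j,S_j$ agree. On the other $w$ coordinates, $S_i$ is the complement of $u_i$ and $S_j$ is the complement of $u_j$. Therefore
$$\operatorname{dist}(u_i,S_j)=\operatorname{dist}(u_j,S_i)=w-\operatorname{dist}(u_i,u_j).$$
Since $\beta n\ge w/2$, the number of signatures $u_j$ that can cause a conflict is at most
$$\sum_{c>\beta n}\binom wc\le2^{wH(\beta n/w)}=2^{nH(2\beta)/2+O(\sqrt n)}=2^{(1/2-a)n+O(\sqrt n)} .$$
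A user with such a signature obtains the given label for only one value of $S_j$. This has probability at most $2^{-n}$, since different users' packets occupy different slots. The expected number of conflicts of $i$ is therefore at most
$$\frac{2M}{2^n}\cdot2^{-n}\cdot2^{(1/2-a)n+O(\sqrt n)}=M\,2^{-(3/2+a)n+O(\sqrt n)}=o(1),$$
by the choice of $n$.

**Step 4: The age.** A user included in an XOR receives a copy with probability at least $1-1/e$. Every user is thus served in each frame with probability at least $(1-1/e)^2/3-o(1)>1/8$. Lemma 1(b) gives $J_{\rm unc}\le9F$.

For the converse, fix any policy with coded caching and work modulo the packets generated before the window. The fresh packets decoded by served users are linearly independent. They lie in the span of the transmissions made in on-slots of the window. Hence $\mathbb E[N_t]\le tp/z$, and Lemma 1(a) gives $J_{\rm cod}\ge Mz/(2p)=M^{1-\gamma+o(1)}/p$. ∎

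## Appendix D: Proof of Theorem 3

**Step 1: Decoding.** We claim that each member of a group $\mathcal A$ can recover its packet from $x_{\mathcal A}$ and its cache. This holds for singletons. It is preserved by a merge, because a member of $\mathcal A$ has cached $x_{\mathcal B}$ and can compute $x_{\mathcal A}=x_{\mathcal A\cup\mathcal B}\oplus x_{\mathcal B}$.

**Step 2: Few users are dropped.** Condition on the groups at level $j$, each of size $2^j$. Since $z_j\le1/2$, each user receives each $x_{\mathcal A}$ with probability at least $1-e^{-2z_j}\ge z_j$. Two groups are therefore compatible with probability at least $z_j^{2^{j+1}}=M^{-1/4}$. Different pairs of groups involve different receptions, so these events are independent.

The unmatched groups are pairwise incompatible. With $g=\lceil\sqrt M\rceil$, the probability that some $g$ groups are pairwise incompatible is at most
$$M^g\exp\Big(-M^{-1/4}\binom g2\Big)\le\frac1M .$$
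The expected number of dropped users is thus at most $2^Lg+L=o(M)$. By symmetry, each user reaches the last stage with probability $1-o(1)$. It is then served with probability at least $1-1/e$.

**Step 3: Frame length.** There are at most $M/2^j$ groups at level $j$. For $j=L-1-i$ we have $z_j\le2^{-2^i}$, so
$$\sum_{j<L}2^{-j}z_j\le2^{-L}\sum_{i\ge0}2^{i+1-2^i}\le3\cdot2^{-L}.$$
Since $2^{L+3}>\log_2M$, we may take
$$F\le2M+\frac Mp\Big(2^{-L}+2\sum_{j<L}2^{-j}z_j\Big)\le2M+\frac{56M}{p\log_2M}.$$
Lemma 1(b) with $d=F$ and $\sigma=1/2$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

Fix $\delta\in(0,1/10)$ and let $\eta=\delta(3+\ln(1/\delta))$. We show that, for large $M$, every policy with uncoded caching and every window of length $1\le t\le T_0$ satisfy
$$\mathbb E[N_t]\le M\Big(\eta+(1+4\delta)\frac t{T_0}\Big).\tag{2}$$
The theorem then follows from Lemma 1(a) by letting $\delta\to0$.

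When a packet is sent for the first time nobody holds it, so it is sent alone. Each served user therefore has its own slot in the window with $|\mathcal D|=1$. In particular $N_t\le t$, which proves (2) when $p\ell\ge1/\delta$. From now on assume $p<1/(\delta\ell)$. Then $p=o(1)$ and
$$pt\le\frac{2M}{\delta\ell}.\tag{3}$$
Set
$$r=\Big\lceil\frac{\ln(1/\delta)}p\Big\rceil,\qquad s=\lceil(1+3\delta)\ell\rceil,\qquad\Lambda=\lceil(\ln\ln M)^2\rceil .$$

**Step 1: Active users.** Call user $i$ *active* in slot $k$ of the window if three conditions hold:

- the XOR contains a fresh packet of $i$;
- $i$ has not yet been served;
- $i$ has been active fewer than $r$ times before.

The set $\mathcal Y_k$ of active users is determined before the erasures of slot $k$. An active user is served if it receives the slot. A user served while not active must have missed $r$ active slots, which has probability at most $(1-p)^r\le\delta$. Hence
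$$\mathbb E[N_t]\le\delta M+p\,\mathbb E\sum_k|\mathcal Y_k| .\tag{4}$$

**Step 2: A coupling with random graphs.** For $j\ne i$, say that $j$ is *exposed to* $i$ in slot $k$ if $i\in\mathcal Y_k$ and the packet of $i$ is the only constituent that $j$ lacks. Such a user $j$ is outside $\mathcal Y_k$, and it is exposed to at most one user in that slot. Let $X(j,i)\le r$ count these slots. Write $j\to i$ if $j$ receives at least one of them.

We will use the following fact.

$(\ast)$ *If $i\in\mathcal Y_k$ and $j\ne i$ holds the packet of $i$ used in slot $k$, then $j\to i$.*

Indeed, the packet is fresh, so $j$ decoded it in an earlier slot of the window. User $i$ was active in that slot, because it is still active in slot $k$. In particular, every $\mathcal Y_k$ is a clique of $\to$, meaning that the relation holds in both directions between any two members.

Give each ordered pair $(j,i)$ its own independent sequence of Bernoulli($p$) coins. Whenever $j$ is exposed to $i$, let the next unused coin of this sequence decide whether $j$ receives. Use separate coins for all other receptions. This reproduces the channel law, because erasures are independent and exposures are determined before the slot.

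Let $\mathcal G_m$ be the directed graph that contains $(j,i)$ when one of the first $m$ coins of that pair succeeds. Its arcs are independent, and each has probability $1-(1-p)^m$. Moreover,
$$j\to i\quad\Longrightarrow\quad(j,i)\in\mathcal G_{X(j,i)}\subseteq\mathcal G_r .\tag{5}$$
Since $(1-p)^r\to\delta$, the arc probability of $\mathcal G_r$ is at most $\rho=1-\delta/2$ for large $M$.

**Step 3: Few exposures occur inside the blocks of any packing.** A *packing* is a family of disjoint $s$-sets of users, called blocks. Write $j\sim i$ if $j$ and $i$ are distinct members of one block. Given a packing, call $\mathcal Y\subseteq[M]$ *heavy* if at least $\Lambda s$ users $j\notin\mathcal Y$ satisfy both of the following:

- $j\sim i$ for some $i\in\mathcal Y$;
- $\mathcal G_r$ has arcs from $j$ to all but at most one member of $\mathcal Y$.

Fix a packing and a set $\mathcal Y$ of size $y$. At most $sy$ users satisfy the first condition, so a heavy set has $y\ge\Lambda$. Each of them satisfies the second independently, with probability at most $y\rho^{y-1}$. For large $M$ and $y\ge\Lambda$, this is at most $\rho^{y/2}$. Thus
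$$\Pr(\mathcal Y\text{ is heavy})\le2^{sy}\rho^{y\Lambda s/2}=M^{-\omega y},\qquad\omega=\frac s{\ln M}\Big(\frac\Lambda2\ln\frac1\rho-\ln2\Big)\to\infty .$$

This event depends only on arcs that end in $\mathcal Y$. The events for disjoint sets are therefore independent. There are at most $(M+1)^M$ families of disjoint nonempty subsets of $[M]$, and the same bound covers the number of packings. The probability that some packing has disjoint heavy sets of total size at least $\delta^2M$ is at most
$$(M+1)^{2M}M^{-\omega\delta^2M}=o(1).$$

Suppose that this does not occur. For any packing, let $\mathcal B$ be the union of a maximal family of disjoint heavy sets. Then $|\mathcal B|<\delta^2M$, and no set disjoint from $\mathcal B$ is heavy.

Consider a user $j$ exposed in slot $k$ to some $i\notin\mathcal B$ with $j\sim i$. By $(\ast)$ and (5), it satisfies both conditions above for $\mathcal Y=\mathcal Y_k\setminus\mathcal B$. That set is not heavy, so there are fewer than $\Lambda s$ such users. Summing over slots gives, simultaneously for all packings,
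$$\sum_{j\sim i,\ i\notin\mathcal B}X(j,i)\le\Lambda st .\tag{6}$$

**Step 4: W.h.p., every packing by cliques of $\to$ covers fewer than $\delta M$ users.** Suppose that the conclusion of Step 3 holds and that such a packing covers $n\ge\delta M$ users. It has $n(s-1)$ ordered pairs $j\sim i$. At most $\delta n(s-1)$ of them have $i\in\mathcal B$.

Put $m=\lfloor2\Lambda t/(\delta^2M)\rfloor$. By (6), the number of remaining pairs with $X(j,i)>m$ is at most
$$\frac{\Lambda st}{m+1}\le\frac{\delta^2Ms}2\le\delta n(s-1).$$
All other pairs are arcs of $\mathcal G_m$, by (5). Some block therefore spans at least $(1-2\delta)s(s-1)$ arcs of $\mathcal G_m$.

By (3), the arc probability of $\mathcal G_m$ is at most
$$pm\le\zeta:=\frac{4\Lambda}{\delta^3\ell}=(\ln M)^{-1+o(1)} .$$
The probability that any $s$-set spans so many arcs is thus at most
$$M^s\,2^{s^2}\zeta^{(1-2\delta)s(s-1)}=M^{\,s\,[\,1-(1-2\delta)(1+3\delta)+o(1)\,]}=o(1),$$
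because $(1-2\delta)(1+3\delta)>1$.

**Step 5: Counting served users.** Let $\mathcal V$ be the set covered by a maximal packing by cliques of $\to$. Step 4 gives $\mathbb E|\mathcal V|\le(\delta+o(1))M$. By maximality, $|\mathcal Y_k\setminus\mathcal V|<s$ in every slot. At least $N_t$ slots have $|\mathcal Y_k|\le1$, and each user is active at most $r$ times. Hence
$$\sum_k|\mathcal Y_k|\le r|\mathcal V|+N_t+s(t-N_t).$$
Substitute this into (4), and use $pr\le1+\ln(1/\delta)$ and $pN_t\le pM=o(M)$. For large $M$ we obtain
$$(1+ps)\,\mathbb E[N_t]\le\eta M+pst .$$
Finally,
$$\frac{ps}{1+ps}\le\frac s\ell\cdot\frac{p\ell}{1+p\ell}\le(1+4\delta)\frac M{T_0},$$
which proves (2). All estimates are uniform in $p$, the window and the policy. ∎

## Appendix F: Proof of Theorem 5

Fix a window of length $t$. Call a user *light* in a slot if it has received at most $\sqrt M$ earlier slots of the window. By Markov's inequality, the expected number of users that ever cease to be light is at most $Mpt/\sqrt M$.

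Each reception yields at most one packet, so a light user holds at most $\sqrt M$ fresh packets. An XOR that has a light user in $\mathcal D$ therefore contains at most $\sqrt M+1$ fresh packets. It serves at most $p(\sqrt M+1)$ light users in expectation. Hence
$$\mathbb E[N_t]\le\sqrt M\,pt+(\sqrt M+1)pt\le3\sqrt M\,pt .$$
Apply Lemma 1(a) with $\eta=0$ and $T=\sqrt M/(3p)$. ∎

## Appendix G: Proof of Corollary 2

The comparison of ages follows from Theorems 1, 2 and 4. On the Hamming-ball channel, the number of delivered packets is at most the number of on-slots, as in Appendix C. The sum rate is therefore at most $p/z=pM^{\gamma+o(1)}$.

For independent erasures we use the delivery rule of [16]. Take $B$ packets per user and send each $\lceil\sqrt M\rceil$ times, which takes $O(B\sqrt M/p)$ slots. Each user then holds each packet independently with probability $x=\Theta(M^{-1/2})$. Let $Q_{i,\mathcal S}$ be the queue of undelivered packets of $i$ held by exactly the users in $\mathcal S$ at this point.

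For every nonempty $\mathcal D\subseteq[M]$, repeatedly XOR the first packets of the nonempty queues $Q_{i,\mathcal D\setminus\{i\}}$, $i\in\mathcal D$, until all are empty. Each queue drains at rate $p$. For fixed $M$ and $B\to\infty$, the law of large numbers shows that the expected time spent on $\mathcal D$ is asymptotic to
$$\frac Bp\,x^{|\mathcal D|-1}(1-x)^{M-|\mathcal D|+1}.$$
These quantities sum to at most $B/(px)$. Thus $BM$ packets are delivered in $O(B\sqrt M/p)$ slots on average, and repeating the procedure gives equal rates with sum $\Omega(p\sqrt M)$. ∎
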